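# Beyond the Positive Edge: Exact Limits on Identifying Non-Degenerate Simplex Pivots by Basis Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

The *positive edge* criterion uses one backward solve with the basis to recognize the variables whose updated column vanishes on the $d$ degenerate rows. Other variables may also give non-degenerate pivots. We determine how well they can be recognized by randomized adaptive tests, in exact arithmetic and with the basis as a black box. On every real instance, a test must accept each variable with a degenerate pivot with probability at most $\varepsilon$.

With $k$ backward solves, all non-degenerate columns with fewer than $k$ non-zero entries in the degenerate rows can be recognized almost surely. For a given support of size $s$, with $k\le s<d$, the best acceptance probability that can be guaranteed is exactly $\min\{1,\varepsilon(s+1)/(s+1-k)\}$. Hence, for $d\ge2$, one backward solve cannot guarantee more than $2\varepsilon$ on any sign pattern that the positive edge rejects. With $k<d$ backward solves, $\ell$ forward solves and $N>\ell$ non-basic variables, the best guarantee over all non-degenerate columns is exactly $\min\{1,\ell/N+\varepsilon d/(d-k)\}$.

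The method applies to every question about the signs of a real vector. If the non-zero magnitudes range over a known and sufficiently wide interval, a linear query is exactly as powerful as asking for the position and sign of the first non-zero entry in an ordered list.

**Key Words:** linear programming, degeneracy, positive edge, query complexity, lower bounds.

## 1 Introduction

We study one iteration of the primal simplex algorithm on a linear program

$$\text{minimize } c^\top x\quad\text{subject to: } Ax=b,\ x\ge0, \tag{1}$$

where $A$ is an $m\times n$ matrix of rank $m$. At a feasible basis, let Z be the set of the $d$ rows whose basic variable is zero. An entering variable makes a positive step if and only if its updated column is non-positive on Z. This can be checked for all $N=n-m$ non-basic variables with $d$ backward solves or with $N$ forward solves. We ask what can be achieved with fewer.

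Pan (1998) and Elhallaoui et al. (2011) give priority to the *compatible* variables, whose updated column is zero on Z. Raymond, Soumis, Metrane, and Desrosiers (2010) identify all of them with one backward solve. Their positive edge criterion tests a random combination of the degenerate rows, in the manner of Freivalds (1977). It was built into CLP by Towhidi, Desrosiers, and Soumis (2014) and adapted to the dual simplex by Omer, Towhidi, and Soumis (2014); see also Gauthier, Desrosiers, and Lübbecke (2016). All of these works rely on compatibility, which is sufficient for a positive step but not necessary.

Lower bounds for checking signs go back to Rabin (1972) for deterministic decision trees. Grigoriev et al. (1996) treat randomized ones. A query in these models returns only a sign, whereas a solve returns numbers. Sun et al. (2019) study matrix-vector queries. Their bounds for properties of binary matrices, such as having a column of ones, need queries of limited precision. Their bound for the rank allows real queries, but uses rotation invariance, which sign patterns lack. As Auza and Lee (2021) explain, one unrestricted linear query identifies any member of a finite family, so discrete hard instances are of no use. They obtain a lower bound for graph connectivity for algorithms that never err.

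In this paper, we find the exact trade-off between solves and error when the basis is a black box. Tests may be adaptive, randomized and of unlimited precision, and their error bound must hold on all real instances. The positive edge turns out to be the first level of a strict hierarchy. With $k<d$ backward solves and zero probability of false acceptance, one can recognize the non-degenerate columns with fewer than $k$ non-zero entries on Z, and almost no others (Propositions 1 and 5). Propositions 4 and 6 give the exact gain from tolerating errors and from adding forward solves. Proposition 3 characterizes the linear query complexity of *every* sign problem when the range of magnitudes is known and wide enough. We know of no earlier result giving these trade-offs or this characterization.

The idea of eliminating one unknown per query comes from the lifting theorems for parity decision trees of Chattopadhyay et al. (2022) and Beame and Koroth (2022). Randomized versions, which lose a constant factor, are due to Podolskii and Shekhovtsov (2025) and Byramji and Impagliazzo (2025). Those arguments concern finite domains. Over the reals, the algorithm sees an arbitrarily small change in an answer. We deal with this by a volume-preserving change of variables, and we lose nothing in the number of queries.

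Section 2 defines pricing tests and extends the positive edge to $k$ solves. Section 3 contains the simulation on which all the lower bounds rest. Section 4 treats backward solves, and Section 5 adds forward solves. Section 6 discusses the limitations of the model, and Section 7 concludes.

**Notation.** For $S\subseteq E$, we view $\mathbb R^S$ as the subspace of vectors of $\mathbb R^E$ that vanish outside $S$, with its own Lebesgue measure (a unit mass if $S=\emptyset$). The indicator vector of $S$ is $\mathbf 1_S$, and $e_i$ is a unit vector. Component $j$ of a vector $g_t$ is written $g_t(j)$. All algorithms are Borel functions of a random seed and of the answers received.

## 2 Pricing Tests

### 2.1 The Black-Box Model

Let $A_B$ be the basis matrix, let $Q=A_B^{-1}$, and let $Q^{\mathrm Z}$ consist of the rows of $Q$ indexed by Z. Let $T$ be the $d\times N$ matrix whose columns are $T_j=Q^{\mathrm Z}A_j$ for the non-basic indexes $j$.

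**Definition 1** *Variable $x_j$, or its column, is* blocked *if $T_j$ has a positive entry, and* unblocked *otherwise. It is* compatible *if $T_j=0$.*

The ratio test gives a zero step exactly for the blocked variables. A *backward product* $v^\top T$ costs one backward solve and one pricing pass. A *forward product* $Tf$ costs one forward solve on a combination of non-basic columns.

**Definition 2** *A* $(k,\ell)$-test *is a randomized algorithm that adaptively requests at most $k$ backward and $\ell$ forward products, and then accepts a set $J$ of variables. It has* level $\varepsilon$ *if $P[j\in J]\le\varepsilon$ for every real matrix $T$ and every blocked column $j$.*

A simplex code also knows the costs, the right-hand side, the non-basic columns and the full result of each solve. This does not affect our lower bounds. Given any $T$, take

$$A_B=\begin{bmatrix}I&0&0\\0&I&0\\-T&T&I\end{bmatrix},\qquad Q=\begin{bmatrix}I&0&0\\0&I&0\\T&-T&I\end{bmatrix},\qquad A_j=\begin{bmatrix}e_j\\0\\0\end{bmatrix},\qquad b=\begin{bmatrix}\mathbf 1\\\mathbf 1\\0\end{bmatrix},$$

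with cost $0$ on the basic variables and $-1$ on the others. Then $Qb=b$, $Q^{\mathrm Z}A_j=T_j$, the dual variables are zero, and every non-basic reduced cost is $-1$. Only $A_B$ and $Q$ depend on $T$. Multiplying either one by a vector requires one backward product if the vector is on the left, and one forward product if it is on the right. Entering $x_j$ improves the objective by $1$ if it is unblocked and by $0$ otherwise.

### 2.2 The Positive Edge of Order $k$

The following extension uses the standard fact that $s+1$ random measurements determine a vector with $s$ non-zero entries; see, e.g., Baron et al. (2009). For $k=1$, it is the positive edge in exact arithmetic.

**Proposition 1** *For $k\ge1$, some $(k,0)$-test of level $0$ accepts every unblocked column with fewer than $k$ non-zero entries.*

**Proof.** Draw a $k\times d$ matrix $V$ of independent standard normal entries and compute $VT$. Accept $j$ if $VT_j=V\xi$ for some $\xi\le0$ with fewer than $k$ non-zero entries. The stated columns are accepted.

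Now let $T_j$ be blocked, and fix $S\subseteq\mathrm Z$ with $|S|<k$. The columns $V_S$ are almost surely independent. If $T_j\in\mathbb R^S$, the only solution in $\mathbb R^S$ is therefore $\xi=T_j$, which has a positive entry. Otherwise, given $V_S$, the vector $VT_j$ has a density on $\mathbb R^k$ and almost surely lies outside the span of $V_S$. There are finitely many sets $S$. □

## 3 A Simulation of Linear Queries

Let $E$ be an ordered set of $D$ indexes and let $u\in\mathbb R^E$ be unknown. A *linear algorithm* adaptively chooses queries $a_1,\dots,a_q\in\mathbb R^E$ and receives the answers $y_t=a_t^\top u$. Its *transcript* is $y(u)=(y_1,\dots,y_q)$. We show how to imitate the transcript while using at most one new coordinate per query. The seed is fixed until Proposition 2.

### 3.1 Elimination along a Run

A *schedule* $\iota$ declares some of the steps $1,\dots,q$ to be *marking* and assigns distinct indexes $i_t\in E$ to them. Let $R$ be the set of marked indexes. Given $\iota$ and $z\in\mathbb R^E$, define artificial answers $\tilde y_1,\dots,\tilde y_q$ as follows.

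At step $t$, let $a_t$ be the query made after the answers $\tilde y_1,\dots,\tilde y_{t-1}$. With $r$ ranging over the earlier marking steps, write

$$a_t=\sum_r\gamma_{tr}\,g_r+h_t,\qquad h_t(i_r)=0\text{ for all such } r. \tag{2}$$

Then set

$$\tilde y_t=\sum_r\gamma_{tr}\,z_{i_r}+\begin{cases}h_t(i_t)\,z_{i_t}&\text{if $t$ is marking,}\\0&\text{otherwise.}\end{cases} \tag{3}$$

At a marking step, define $g_t=h_t/h_t(i_t)$, or $g_t=e_{i_t}$ if $h_t(i_t)=0$.

Each $g_t$ equals $1$ at $i_t$ and $0$ at the earlier marks, so (2) has a unique solution. The vectors $a_t,h_t,g_t$ depend on $z$ only through the coordinates marked before step $t$. By back substitution, there is a unique vector $u=\Phi_\iota(z)$ such that

$$u_j=z_j\quad(j\notin R),\qquad g_t^\top u=z_{i_t}\quad(t\text{ marking}). \tag{4}$$

We call $\iota$ *valid on $S$ at $z$* if $R\subseteq S$, if $h_t(i_t)\neq0$ at every marking step, and if $h_t$ vanishes on $S$ at every other step. Validity and $\tilde y$ depend on $z$ only through $z_R$.

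**Lemma 1** *Let $S\subseteq E$.*

*(i) If $R\subseteq S$, then $\Phi_\iota$ is a measure-preserving Borel bijection of $\mathbb R^S$.*

*(ii) If $\iota$ is valid on $S$ at $z\in\mathbb R^S$, then $y(\Phi_\iota(z))=\tilde y$.*

*(iii) Every $u\in\mathbb R^S$ equals $\Phi_\iota(z)$ for some $z\in\mathbb R^S$ and some $\iota$ valid on $S$ at $z$.*

*(iv) For a valid schedule and any $F\subseteq E$, the number $|R\cap F|$ is at most the rank of the restrictions of $a_1,\dots,a_q$ to $F$.*

**Proof.** (i) For a marking step $t$, let $\Theta_t$ replace coordinate $i_t$ of a vector $\xi$ by $\xi_{i_t}-\sum_{j\ne i_t}g_t(j)\xi_j$, with $g_t$ computed from $\xi$. This translates one coordinate by a Borel function of the others. It is thus a bijection with Borel inverse, and it preserves measure by Fubini's theorem.

Apply these maps to $z$ in decreasing order of $t$. When $\Theta_t$ is reached, the coordinates marked at or before $t$ still have their values in $z$, and all others have their final values. Since $g_t$ vanishes at the earlier marks, the composition solves (4).

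(ii) Let $u=\Phi_\iota(z)$. If the first $t-1$ answers agree, so does the next query. By (2) and (4), its answer is $\sum_r\gamma_{tr}z_{i_r}+h_t^\top u$. At a marking step, $h_t^\top u=h_t(i_t)g_t^\top u=h_t(i_t)z_{i_t}$. At any other step, $h_t^\top u=0$ because $u\in\mathbb R^S$. This is (3).

(iii) Build the schedule step by step. If $h_t(j)\ne0$ for some $j\in S$, mark such a $j$ and set $z_j=g_t^\top u$. At the end, set $z_j=u_j$ for the unmarked indexes.

(iv) By induction, each $g_t$ lies in the span of the queries. The vectors $g_t$ with $i_t\in F$, restricted to $R\cap F$, form a triangular matrix with unit diagonal. □

### 3.2 The Greedy Run

The *greedy run* on $z$ chooses its schedule as it goes. At step $t$, it marks the first index maximizing $|h_t(j)z_j|$, and it marks nothing if the maximum is zero. This schedule is valid on the support of $z$. We write $\tilde y(z)$ and $\Phi(z)$ for the resulting answers and solution of (4).

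**Lemma 2** *Suppose that the greedy run on $z$ does not mark $j$ in its first $t$ steps. These steps are unchanged if $z_j$ is replaced by a number of no larger absolute value.*

**Proof.** Use induction on the steps. The term of index $j$ does not increase. Either it was not the selected term, or all terms were zero. The choice of mark is therefore the same, and (3) does not involve $z_j$. □

**Definition 3** *Given $0<\delta<1$, put $\tau=\delta/(4D^2)$ and $\lambda=\delta/(2D^2\ln(1/\tau))$. For $\rho\in\mathbb R^E$, let $\mu_\rho$ be the distribution of the vector with components $\rho_jU_j^{1/\lambda}$, where the $U_j$ are independent and uniform on $(0,1)$.*

This vector has the signs of $\rho$ and widely spread magnitudes. Note that $\tau<1/4$ and $\lambda<1$.

**Proposition 2** *For every linear algorithm, every seed and every $\rho\in\mathbb R^E$, if $z\sim\mu_\rho$, then the distributions of $y(z)$ and $\tilde y(z)$ are at total variation distance at most $\delta$.*

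**Proof.** Let $S$ be the support of $\rho$. On $\mathbb R^S$, the distribution $\mu_\rho$ has a density $\varphi$ proportional to $\prod_{j\in S}|z_j|^{\lambda-1}$ on the box $\{0<z_j/\rho_j<1,\ j\in S\}$. Call a point $z$ of the box *good* if $|z_j|\le|\rho_j|/2$ for all $j$ and its greedy run satisfies

$$|g_t(j)z_j|\le\tau|z_{i_t}|\qquad\text{for all marking steps $t$ and all } j\ne i_t. \tag{5}$$

*Most points are good.* Fix $j\in S$. The first condition fails for $j$ with probability $1-2^{-\lambda}\le\lambda\ln(1/\tau)$.

For the second, condition on the other coordinates, and let $z^0$ be $z$ with $z_j$ replaced by zero. If (5) fails for $j$ at step $t$, then $j\neq i_t$ and $g_t(j)\ne0$, so $j$ is unmarked through step $t$. By Lemma 2, the runs on $z$ and $z^0$ agree through that step. Together with the greedy choice, this gives

$$\tau\theta_t<|z_j|\le\theta_t,\qquad\text{where }\theta_t=|z_{i_t}/g_t(j)|\text{ is determined by }z^0.$$

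Any interval $(\tau\theta,\theta]$ contains $|z_j|$ with probability at most $1-\tau^\lambda\le\lambda\ln(1/\tau)$. The run on $z^0$ has at most $D-1$ marking steps. Summing over both conditions and all $j$, we find that $z$ fails to be good with probability at most $D^2\lambda\ln(1/\tau)=\delta/2$.

*Good points move little.* Let $z$ be good, $u=\Phi(z)$, and $\eta=2D\tau=\delta/(2D)<1/2$. We claim that $|u_j-z_j|\le\eta|z_j|$ for all $j$. This is clear for unmarked indexes. For marked ones, (4), (5) and induction in decreasing order of $t$ give

$$|u_{i_t}-z_{i_t}|\le\sum_{j\ne i_t}|g_t(j)u_j|\le(1+\eta)D\tau|z_{i_t}|\le\eta|z_{i_t}|.$$

Hence $u$ lies in the box, and

$$\varphi(u)\ge(1+\eta)^{-D}\varphi(z)\ge(1-\delta/2)\,\varphi(z). \tag{6}$$

*The map $\Phi$ is injective on good points.* At a marking step, for $j\ne i_t$,

$$|g_t(j)u_j|\le\frac{1+\eta}{1-\eta}\,\tau\,|u_{i_t}|<|u_{i_t}|.$$

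We can therefore reconstruct the run from $u$. The first $t-1$ steps determine $h_t$. Step $t$ is marking exactly when $h_t$ does not vanish on $S$. In that case $i_t$ is the unique maximizer of $|h_t(j)u_j|$, and $z_{i_t}=g_t^\top u$. The unmarked coordinates of $z$ are those of $u$.

*Comparison.* Let $Y$ be a Borel set of transcripts, and let $G$ be the set of good points with $\tilde y(z)\in Y$. Split $G$ into finitely many Borel pieces according to the greedy schedule. Their images under $\Phi$ are disjoint. By Lemma 1, $\Phi$ preserves Lebesgue measure on each piece, and every image point has its true transcript in $Y$. Using (6),

$$\mu_\rho[y\in Y]\ge\int_G\varphi(\Phi(z))\,dz\ge(1-\delta/2)\,\mu_\rho(G)\ge\mu_\rho[\tilde y\in Y]-\delta.$$

The same inequality for the complement of $Y$ completes the proof. □

Averaging over the seed, the probability of any event concerning the output changes by at most $\delta$ when the algorithm receives $\tilde y(z)$ in place of $y(z)$.

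### 3.3 An Exact Characterization for Sign Problems

A *sign problem* consists of a set $\Sigma\subseteq\{-1,0,1\}^E$, a finite set of outputs, and a non-empty set of correct outputs for each $\sigma\in\Sigma$. A *probe* submits an ordered list of distinct indexes. It returns the first $j$ in the list with $\sigma_j\ne0$, together with $\sigma_j$, or reports that there is none.

Let $\mathrm{err}(q)$ be the least worst-case error probability of a randomized algorithm with $q$ probes. It is attained, since there are finitely many deterministic probe algorithms. Let $\mathrm{err}_K(q)$ be the infimum of the worst-case error of linear algorithms with $q$ queries, over vectors with sign pattern in $\Sigma$ and non-zero magnitudes in $[1/K,1]$.

**Proposition 3** *For every sign problem, every $q$ and every $K\ge1$, we have $\mathrm{err}_K(q)\le\mathrm{err}(q)$. If $0<\delta<1$ and $\ln K\ge 2D^2\delta^{-1}\ln^2(4D^2/\delta)$, then also*

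$$\mathrm{err}_K(q)\ge\mathrm{err}(q)-2\delta.$$

*Consequently, for a fixed problem and error bound $\varepsilon$, the least number of linear queries equals the least number of probes for all sufficiently large $K$.*

**Proof.** To perform a probe on the list $j_1,j_2,\dots$, use geometric weights, as in the perturbation of Charnes (1952). Put $M=4K+1$ and query $y=\sum_tM^{-t}u_{j_t}$. If the first non-zero entry has position $t$, the later ones contribute at most $M^{-t}/(4K)$ in absolute value. So $y$ has the sign of $u_{j_t}$, and

$$\frac{3}{4K}M^{-t}\le|y|\le\frac{1}{4K}M^{-t+1}.$$

These intervals are disjoint and exclude zero. Thus $y$ determines the result of the probe.

Conversely, take a linear algorithm. A probe algorithm draws its seed and the magnitudes $U_j^{1/\lambda}$, and carries out the greedy run on the vector $z_j=\sigma_jU_j^{1/\lambda}$. At step $t$, it lists the support of $h_t$ by decreasing $|h_t(j)|U_j^{1/\lambda}$, breaking ties by index. One probe gives the mark, if there is one, and its sign. This is all that (3) requires.

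By Proposition 2, the simulation changes the error probability by at most $\delta$. The probability that some non-zero magnitude falls below $1/K$ is at most $DK^{-\lambda}\le\delta$. This proves the second inequality. For the last assertion, take $2\delta<\mathrm{err}(q)-\varepsilon$ for the largest $q$ with $\mathrm{err}(q)>\varepsilon$, if there is one. □

We note three consequences for algorithms that must work with arbitrary real magnitudes. By letting $\delta\to0$, any such algorithm with $q$ queries and error $\varepsilon$ gives $\mathrm{err}(q)\le\varepsilon$.

First, if $\Sigma\subseteq\{-1,1\}^E$, a probe just reads one sign. The randomized linear query complexity of any Boolean function of the signs therefore equals its randomized decision tree complexity, at every error level.

Second, binary search performs a probe almost surely with $\lceil\log_2(D+1)\rceil$ positive edge tests on prefixes of the list, followed by one coordinate reading. Up to this logarithmic factor, these two operations can replace arbitrary linear queries in every sign problem.

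Third, the linear lower bound of Auza and Lee (2021) for connectivity of weighted graphs extends to bounded error. On a path with $D$ edges, $q$ probes return at most $q$ edges, and deleting any other edge changes no answer. Deleting a random edge gives $q\ge(1-2\varepsilon)D$.

## 4 Optimality of the Positive Edge Criterion

Fix $S\subseteq\mathrm Z$, and put $s=|S|$ and $s^*=\min\{s+1,d\}$. An unblocked column with support $S$ can be verified by $s^*$ *checks*, each costing one backward product. There is one check $T_{ij}\le0$ for each $i\in S$. If $S\ne\mathrm Z$, there is also a positive edge check $v^\top T_j=0$, with $v$ a standard normal vector on $\mathrm Z\setminus S$. We show that performing a random subset of these checks is optimal.

**Proposition 4** *Let $1\le k<s^*$. Among $(k,0)$-tests of level $\varepsilon$, the largest acceptance probability that can be guaranteed to every unblocked column with support $S$ is*

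$$\beta=\min\Big\{1,\ \frac{s^*}{s^*-k}\,\varepsilon\Big\}.$$

**Proof.** Choose $k$ of the $s^*$ checks uniformly, and accept each column that passes them with probability $\beta$. A blocked column almost surely fails some check, and that check is omitted with probability $(s^*-k)/s^*$. This test has level $\varepsilon$ and attains $\beta$.

Now take any test of level $\varepsilon$. Set all columns but one to zero, so that the test is a linear algorithm with $k$ queries on $\mathbb R^{\mathrm Z}$. Let $\rho=-\mathbf 1_S$ and $z\sim\mu_\rho$. Let $R\subseteq S$ be the marked set of the greedy run, and let $\mathcal A$ be the event that the test accepts the column on receiving $\tilde y(z)$. By Proposition 2, if $\rho'$ has a positive entry, the greedy run on a sample of $\mu_{\rho'}$ accepts with probability at most $\varepsilon+\delta$.

For $i\in S$, changing the sign of $z_i$ gives a sample of $\mu_{\rho+2e_i}$. By Lemma 2, the run is unchanged if $i\notin R$. Therefore

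$$P[\mathcal A,\ i\notin R]\le\varepsilon+\delta\qquad(i\in S). \tag{7}$$

If $S\ne\mathrm Z$, choose $i_0\in\mathrm Z\setminus S$. For $\alpha>0$, the vector $z^\alpha=z+\alpha U_{i_0}^{1/\lambda}e_{i_0}$ is a sample of $\mu_{\rho+\alpha e_{i_0}}$. When $|R|=k$, every step of the run on $z$ has a positive maximum, so the run on $z^\alpha$ is the same for all small enough $\alpha$. Fatou's lemma, as $\alpha\to0$, gives

$$P[\mathcal A,\ |R|=k]\le\varepsilon+\delta. \tag{8}$$

Inequalities (7) and, when it applies, (8) involve $s^*$ conditions on $R$. If $|R|=k$, exactly $s^*-k$ of them hold. If $|R|<k$, at least $s-k+1\ge s^*-k$ hold. Summing gives

$$(s^*-k)\,P[\mathcal A]\le s^*(\varepsilon+\delta).$$

By Proposition 2, the true acceptance probability, averaged over $\mu_\rho$, is at most $P[\mathcal A]+\delta$. A guarantee cannot exceed this average, and $\delta$ is arbitrary. □

For $k=1$, $d\ge2$ and $S\ne\emptyset$, we get $\beta\le2\varepsilon$. At the level $2^{-30}$ quoted by Raymond et al. (2010), a test with one backward solve can guarantee at most $2^{-29}$ on any incompatible sign pattern, even if it is designed for that pattern alone.

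The hard columns in this proof have widely spread magnitudes. At level zero, almost every column is hard, including almost every well-scaled one.

**Proposition 5** *Let $1\le k<s^*$, take a $(k,0)$-test of level $0$, and fix all columns of $T$ except $T_j$. For Lebesgue-almost every $T_j\in\mathbb R^S$, the probability of accepting $j$ is zero.*

**Proof.** By Fubini's theorem, almost every seed has the following property: in each subspace $\mathbb R^{S'}$, $S'\subseteq\mathrm Z$, the accepted blocked columns form a null set. Fix such a seed, and suppose that the accepted columns in $\mathbb R^S$ have positive measure.

For a schedule $\iota$ with $R\subseteq S$, let $C_\iota\subseteq\mathbb R^R$ be the set of values $z_R$ for which $\iota$ is valid on $S$ and $\tilde y$ is accepted. By Lemma 1(ii) and (iii), the accepted set is the finite union of the sets $\Phi_\iota(C_\iota\times\mathbb R^{S\setminus R})$. By Lemma 1(i), some $C_\iota$ has positive measure.

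If $R\ne S$, put $S'=S$. If $R=S$, then $s\le k<s^*$, so $k=s<d$ and every step is marking. In that case put $S'=\mathrm Z$; the schedule remains valid on $S'$. In both cases there is an index $i\in S'\setminus R$. The image under $\Phi_\iota$ of

$$\{z\in\mathbb R^{S'}: z_R\in C_\iota,\ z_i>0\}$$

has positive measure. It consists of accepted columns whose entry $i$ is positive, a contradiction. So the accepted set is null for almost every seed, and Fubini's theorem gives the result. □

## 5 Tests with Forward Solves

A forward product can reveal one column completely. It can also mix many columns, using what the backward products have revealed. We show that such mixing does not improve the guarantee.

**Proposition 6** *Let $0\le k<d$ and $0\le\ell<N$. Among $(k,\ell)$-tests of level $\varepsilon$, the largest acceptance probability that can be guaranteed to every unblocked column of every matrix $T$ is*

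$$\min\Big\{1,\ \frac{\ell}{N}+\frac{d}{d-k}\,\varepsilon\Big\}.$$

**Proof.** Read $\ell$ columns and $k$ rows, chosen uniformly and independently. Accept the columns that were read and found unblocked. Accept each other column that shows no positive entry with probability

$$\kappa=\min\Big\{1,\ \frac{\varepsilon}{(1-\ell/N)(1-k/d)}\Big\}.$$

A given positive entry goes unread with probability $(1-\ell/N)(1-k/d)$, so the test has level $\varepsilon$. An unblocked column is accepted with probability $\ell/N+(1-\ell/N)\kappa$, which is the stated value.

For the converse, regard a test as a linear algorithm on the $D=dN$ entries of $T$. A backward product consists of the $N$ queries $ve_j^\top$, and a forward product consists of the $d$ queries $e_if^\top$. Unused queries are taken to be zero. Draw $z\sim\mu_\rho$ with all entries of $\rho$ equal to $-1$. Let $R$ be the marked set and $J$ the accepted set of the greedy run. By Lemma 1(ii), this run is a true execution on $\Phi(z)$, so it respects the budgets $k$ and $\ell$.

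Choose a $k$-dimensional space $\mathcal V\subseteq\mathbb R^{\mathrm Z}$ containing the backward vectors. Let $\mathcal W$ be spanned by the restrictions to $J$ of the forward vectors. Restricted to $\mathrm Z\times J$, all queries lie in

$$\mathcal V\otimes\mathbb R^J+\mathcal V^\perp\otimes\mathcal W,$$

a space of dimension at most $k|J|+(d-k)\ell$. By Lemma 1(iv), at least $(d-k)(|J|-\ell)$ entries of $\mathrm Z\times J$ are unmarked.

Changing the sign of entry $(i,j)$ blocks column $j$. As in (7), Lemma 2 and Proposition 2 give $P[j\in J,\ (i,j)\notin R]\le\varepsilon+\delta$. Summing over all entries,

$$(d-k)\big(\mathbb E|J|-\ell\big)\le dN(\varepsilon+\delta).$$

By Proposition 2, the expected fraction of columns accepted in the true execution on $z$ is at most $\ell/N+d(\varepsilon+\delta)/(d-k)+\delta$. All columns of $z$ are unblocked, and $\delta$ is arbitrary. □

The simplex algorithm needs only one unblocked variable. Deciding whether there is one already costs a constant fraction of the $\min\{d,N\}$ solves that reveal all of $T$.

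**Corollary 1** *If $k$ backward and $\ell$ forward products decide whether $T$ has an unblocked column, with error at most $\varepsilon<1/2$ on every real $T$, then $k/d+\ell/N\ge1/2-\varepsilon$.*

**Proof.** Restrict to matrices without zero entries. By Proposition 3, some algorithm with error at most $\varepsilon$ reads at most $q=kN+\ell d$ signs. In each column, independently place one positive sign at a uniform position, and make the other signs negative.

Condition on the seed and on all columns but one. Until it meets the positive sign of that column, the algorithm follows a fixed list of $t\le d$ distinct positions in it. It meets the positive sign with probability $t/d$. The expected number of readings in the column is at least $\sum_{i=0}^{t-1}(1-i/d)\ge t/2$. Summing over the columns, the expected number of positive signs read is at most $2q/d$.

Now negate the positive sign of a uniformly chosen column. This changes the correct answer, but changes the execution with probability at most $2q/(dN)$. Hence $1-2\varepsilon\le2q/(dN)$. □

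## 6 Limitations of the Model

Our bounds count solves at one basis. They do not bound the running time of a code that inspects the entries of $A_B$ or its factors, or that carries information over from earlier bases. Proposition 1 also counts only solves, and its acceptance rule, as written, enumerates supports.

We use exact arithmetic with no pivot tolerance. For $\varepsilon>0$, the hard distributions have a range of magnitudes exponential in a polynomial of $D/\delta$. We do not claim the same formulas for tests that need to work only on well-scaled data. Inequality (8), which accounts for the extra unit in $s+1$, uses arbitrarily small positive entries. If a non-empty support $S$ and the range of magnitudes are both known, $s$ probes verify the column, and hence so do $s$ backward products.

## 7 Conclusion

In the black-box model over all real instances, and with at least two degenerate rows, the positive edge is an optimal use of one backward solve. A test of level zero accepts almost no incompatible column, and a test of level $\varepsilon$ can guarantee at most $2\varepsilon$ on any incompatible sign pattern. At level zero, and while $k<d$, each further backward solve admits exactly one more non-zero entry per column. Each forward solve adds exactly $1/N$ to the guarantee over all unblocked columns, until that guarantee reaches one. A pricing criterion that does better must use the entries of the basis, information from earlier iterations, a tolerance, or assumptions on the data.
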